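# Decoding Orders in Non-atomic CDMA Games: How Much Power Frequency Selectivity Can Save

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total transmit power at the Nash equilibrium of the energy-efficient CDMA uplink game. The setting is the large-system limit with random codes, $L$ paths, MMSE filtering, perfect successive cancellation and no power cap. Bonneau, Debbah, Altman and Hjørungnes recommend decoding by decreasing channel energy. We determine how much can be gained by also using the shapes of the frequency responses.

At any fixed load, and for energies with finite mean inverse, no channel and no order can beat the minimum power of joint decoding in flat fading. Suitably chosen $L$-path channels, decoded in a single order, come within a factor $1+O(1/L)$ of this minimum. A lower bound for equal energies shows that the rate $1/L$ is optimal.

For i.i.d. Rayleigh paths, we let the load and then $L$ tend to infinity. The energy order then uses exactly $G$ times the power of the best order, where $G$ is an explicit function of the target SINR. This loss is 2.4 dB at the target 6.48 and is unbounded as the target grows.

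## I. Introduction

A base station that cancels interference successively must choose a decoding order. When the users control their own powers, this choice determines the equilibrium, and therefore the power spent in the cell.

Bonneau, Debbah, Altman and Hjørungnes [1] analyze this game for randomly spread CDMA over frequency-selective channels. In their power allocations, a channel enters only through its total energy. They conclude that decoding by decreasing energy is always best, and that the order matters less as the number of paths grows.

That analysis treats the interference as white at every stage of decoding. However, the base station can color the interference by decoding together the users whose channels peak at nearby frequencies. This clears part of the band and helps the users at its edge, who can be decoded next. We determine how much power this effect can save with the MMSE filter. The results hold in the large-system limit, with perfect cancellation and no power cap.

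The first result, Theorem 1, holds at every fixed load and for every energy distribution with finite mean inverse. Let $P_L$ be the least equilibrium power over all orders and all $L$-path channels with these energies. Let $P_*$ be the least power with which joint decoding supports the same rates in flat fading. Then
$$P_*\le P_L\le\bigl(1+O(1/L)\bigr)P_*.$$
For equal energies, $P_L/P_*-1=\Theta(1/L)$.

The second result, Theorem 2, concerns the i.i.d. Rayleigh channels of [1], where only the order can be chosen. Let $\beta$ be the target SINR and put $\lambda=\ln(1+\beta)$. When the load and then $L$ tend to infinity, the ratio between the powers of the energy order and of the best order tends to
$$G(\beta)=\exp\left(\frac1\lambda\int_0^\lambda\ln\frac{e^y-1}{y}\,dy\right)>1. \tag{1}$$
In this limit, the best order attains the Shannon bound for multiple access without spreading. With the matched filter, by contrast, we prove that the energy order is optimal for Rayleigh paths at every load.

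Sec. II discusses earlier work, and Sec. III recalls two tools. Sec. IV gives the model, Sec. V the asymptotic SINR, and Sec. VI the equilibrium. Sec. VII evaluates the energy order, which requires correcting one formula of [1]. The main theorems are in Sec. VIII, followed by numerical values in Sec. IX and conclusions in Sec. X. All proofs are in the Appendix.

## II. Related Work

Meshkati et al. [2] analyzed the game for linear receivers in flat fading. Multipath channels are treated in [1] and [3]. Lasaulce et al. [4] study successive interference cancellation (SIC) and decoding orders in flat fading.

On the scalar Gaussian multiple-access channel, decoding the strongest user first minimizes the total power for given rates [5]. Random spreading changes the picture. Müller [6] showed that equal-rate MMSE-SIC falls short of joint decoding, and Caire et al. [7] optimized equal-rate and equal-power systems under successive decoding. On vector channels, the minimum power need not be attained by a single order [8]. The usual remedies are time sharing and rate splitting [9]. Here each user keeps one stream and one rank.

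The idea of staggering signals so that decoding advances as a front is not new. It underlies diagonal layering [10], generalized time sharing [11] and spatially coupled multiple access [12], [13]. The closest of these results is due to Truhachev and Schlegel [13]. They bound the gap to sum capacity of a long coupled chain, and show that it vanishes at high SNR or, with decoder feedback, at high load. Our translation argument in Appendix F is modeled on potential-function proofs of threshold saturation [14].

Compared with these works, Theorem 1 gives the exact limit at every finite load and for unequal energies. It counts the cost of starting the front, and it respects the $L$-path constraint, under which no spectrum can vanish on an interval. Its matching lower bound covers all channels and orders. Theorem 2 involves no signal design at all. To our knowledge, both theorems are new.

The asymptotic SINR and capacity expressions are those of Tulino, Li and Verdú [15]. The comparison of power allocations follows the monotonicity and scalability argument of Yates [16].

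## III. Notations and Known Results

Frequencies lie on the circle $\mathbb T=\mathbb R/\mathbb Z$. We write
$$\langle s,u\rangle=\int s(f)u(f)\,df,\qquad \psi(u)=u-1-\ln u\ge0.$$
Let $\mathcal S_L$ be the set of nonnegative trigonometric polynomials of degree less than $L$ and integral one. By the Fejér–Riesz theorem, these are exactly the normalized power spectra of $L$-tap channels. Each is bounded by $L$.

**Fact 1** ([17, Th. 1]). Let $\mathbf y_j\sim\mathcal{CN}(0,\boldsymbol\Theta_j/N)$, $j\le n$, be independent vectors in $\mathbb C^N$, where $n/N$ is bounded away from $0$ and $\infty$. Assume that the deterministic matrices $\boldsymbol\Theta_j$ and $\mathbf Q$ have uniformly bounded norms. Then, almost surely,
$$\frac1N\operatorname{tr}\mathbf Q\Bigl[\bigl(\mathbf I+\textstyle\sum_j\mathbf y_j\mathbf y_j^H\bigr)^{-1}-\mathbf U\Bigr]\to0,$$
where $\mathbf U$ is the unique positive definite solution of
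$$\mathbf U^{-1}=\mathbf I+\frac1N\sum_j\frac{\boldsymbol\Theta_j}{1+N^{-1}\operatorname{tr}\boldsymbol\Theta_j\mathbf U}.$$

**Fact 2** ([18, Ch. XI]). Let $F$ be a distribution on $(0,\infty)$ with a density and finite first two moments $m_1,m_2$. Its renewal measure $U=\sum_{n\ge0}F^{*n}$ satisfies $(1-F)*U=1$ on $[0,\infty)$. As $z\to\infty$,
$$U[0,z]=\frac z{m_1}+\frac{m_2}{2m_1^2}+o(1),\qquad \int_{[0,z]}e^{v-z}\,U(dv)\to\frac1{m_1}.$$

## IV. Model

We use the cyclic-prefix uplink of [1], with $K$ users, spreading length $N$ and unit noise variance. User $k$ has frequency response, energy and spectrum
$$h_k(f)=\sum_{\ell=0}^{L-1}h_{k\ell}e^{-2\pi i\ell f},\qquad E_k=\sum_\ell|h_{k\ell}|^2,\qquad s_k=\frac{|h_k|^2}{E_k}\in\mathcal S_L.$$
Its normalized signature is $\mathbf g_k=E_k^{-1/2}\operatorname{diag}(h_k(n/N))\,\mathbf w_k$, where the codes $\mathbf w_k\sim\mathcal{CN}(0,\mathbf I/N)$ are independent. We work with the received power $q_k$, so the transmit power is $q_k/E_k$.

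Each user has a rank $r_k$, and **the largest rank is decoded first**. With MMSE filtering and perfect cancellation,
$$\mathrm{SINR}_k=q_k\,\mathbf g_k^H\Bigl(\mathbf I+\sum_{r_j<r_k}q_j\mathbf g_j\mathbf g_j^H\Bigr)^{-1}\mathbf g_k. \tag{2}$$

In the non-atomic limit $K/N\to\alpha$, a *population* is an atomless measure space $(X,\mu)$ of mass $\alpha$. Each user $x$ has an energy $E_x>0$ and a spectrum $s_x\in\mathcal S_L$. Users may also carry independent random labels. An *order* is a map $r:X\to[0,\alpha]$ that carries $\mu$ to Lebesgue measure. A *power profile* is a bounded function $q\ge0$, and its total transmit power is $\int q/E\,d\mu$. All sets and functions are measurable.

## V. Asymptotic SINR Expressions

A *test function* is a function of frequency that is bounded above and bounded away from zero. For a profile $q$, a set $S$ of users and a test function $u$, define
$$I_S(u)(f)=1+\int_S\frac{q_xs_x(f)}{1+q_x\langle s_x,u\rangle}\,d\mu(x),$$
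$$J_S(u)=\int_S\ln\bigl(1+q_x\langle s_x,u\rangle\bigr)\,d\mu(x)+\int\psi(u(f))\,df.$$

**Proposition 1.**

(a) The equation $uI_S(u)=1$ has a unique solution $u_S$. It satisfies $u_S\le1$ and minimizes $J_S$. We write $C(S)=J_S(u_S)$.

(b) If $vI_S(v)\le1$, then $v\le u_S$. In particular, $u_S$ decreases when $S$ or $q$ increases.

(c) If $u_S\ge m>0$ and all powers are multiplied by $c\ge1$, the new solution is at least $u_S/(c-(c-1)m)$.

(d) For $S\subset S'$,
$$\int_{S'\setminus S}\ln(1+q\langle s,u_{S'}\rangle)\,d\mu\le C(S')-C(S)\le\int_{S'\setminus S}\ln(1+q\langle s,u_S\rangle)\,d\mu.$$

(e) For every order,
$$C(S)=\int_S\ln\bigl(1+q_x\langle s_x,u_{S\cap\{r<r(x)\}}\rangle\bigr)\,d\mu(x).$$

Parts (a)–(d) also hold on the frequency axis $\mathbb R$, for sets of users of finite measure whose spectra are uniformly bounded probability densities.

*Proof.* See Appendix A.

The non-atomic version of (2) is
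$$\mathrm{SINR}_x=q_x\langle s_x,u_{\{r<r(x)\}}\rangle. \tag{3}$$
The quantity $C(S)$ is the asymptotic sum capacity of $S$, in nats per chip [15]. Its value in flat fading is
$$C_0(S)=\min_{u>0}\Bigl[\int_S\ln(1+qu)\,d\mu+\psi(u)\Bigr].$$
Taking constant test functions, and then the constant $u=(1+\int_Sq\,d\mu)^{-1}$, gives
$$C(S)\le C_0(S)\le\ln\Bigl(1+\int_Sq\,d\mu\Bigr). \tag{4}$$

## VI. Games and Equilibria

Each user maximizes $\gamma(\mathrm{SINR})$ divided by its transmit power. We assume that $\gamma(b)/b$ has a unique maximizer $\beta>0$, denoted $\beta^\star$ in [1], and that powers are not capped. The SINR of a user is proportional to its own power. Hence a profile is a Nash equilibrium exactly when every SINR equals $\beta$. Recall that $\lambda=\ln(1+\beta)$.

**Proposition 2.** Every order has a unique equilibrium $q$, and $\beta\le q\le\beta e^{\beta Lr}$. Any profile $p$ under which all SINRs are at least $\beta$ satisfies $p\ge q$. At the equilibrium,
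$$C(S)\ge\lambda\mu(S)\quad\text{for every }S, \tag{5}$$
with equality for the sets $S=\{r<t\}$.

*Proof.* See Appendix B.

This equilibrium is the limit of the exact equilibria of the finite games.

**Proposition 3.** Fix a population and an order, with equilibrium $q$. Draw users $x_1,\dots,x_K$ independently from $\mu/\alpha$, where $K/N\to\alpha$. Let $q_k^N$ be the equilibrium powers for (2). Then $\max_k|q_k^N/q_{x_k}-1|\to0$ almost surely.

*Proof.* See Appendix C.

## VII. Power Allocation under the Energy Order

The *energy order* ranks users by increasing energy, so that the strongest is decoded first. (This is the rule stated in words in [1, Sec. VIII-C]. The inequalities displayed there run the other way.)

Call an order *balanced* if the conditional mean of the spectrum, given the rank, is the constant function $1$. By *Rayleigh fading* we mean i.i.d. taps with law $\mathcal{CN}(0,1/L)$. In that case the spectrum is independent of the energy, and its law is invariant under rotations of $\mathbb T$. The energy order is therefore balanced.

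### A. MMSE Filter

Let $q^\circ(x)$ be the flat-fading equilibrium power at rank $x$. By (3), it satisfies
$$1=\frac{\beta}{q^\circ(x)}+\int_0^x\frac{\beta q^\circ(y)}{q^\circ(x)+\beta q^\circ(y)}\,dy. \tag{6}$$

**Proposition 4.** Every balanced order has equilibrium $q^\circ(r)$. The function $q^\circ$ is increasing, and as $x\to\infty$,
$$q^\circ(x)\sim G\lambda e^{\lambda x},\qquad\int_0^xq^\circ\sim Ge^{\lambda x}.$$
Here $G$ is given by (1) or, equivalently, by
$$G=\frac\beta\lambda\,e^{1-D/\lambda},\qquad D=\int_0^\beta\frac{\ln(1+w)}w\,dw. \tag{7}$$

*Proof.* See Appendix D.

The MMSE-SIC allocation in [1, Sec. VIII-C] has the limit $\beta\exp(x\beta/(1+\beta))$, which differs from $q^\circ$. Its derivation assigns to each interferer the SINR reached at that interferer's own decoding stage. Equation (3) requires instead the interferer's SINR among all the users not yet decoded.

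The difference matters. For $\beta=6.48$ and $\alpha=2$, the formula of [1] gives a total received power of about $35$, whereas (4) and (5) require more than $54$. All our comparisons use the true equilibrium $q^\circ$.

### B. Matched Filter

With the matched filter and SIC, the equilibrium equation of [1] becomes
$$q_x=\beta\Bigl\langle s_x,\;1+\int_{r(y)<r(x)}q_ys_y\,d\mu(y)\Bigr\rangle. \tag{8}$$
For this receiver the ordering rule of [1] is correct, even against orders that depend on the spectra.

**Proposition 5.** If the energy order is balanced, it minimizes the total transmit power of (8) among all orders.

*Proof.* See Appendix E.

## VIII. Power Allocation under the Best Order

From now on the receiver is MMSE-SIC.

### A. Arbitrary Channels with $L$ Paths

Fix the load and the distribution of the energies. Let $P_L$ be the infimum of the total equilibrium transmit power over all orders and all populations with these data and with spectra in $\mathcal S_L$.

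Call a profile *jointly decodable* if $C_0(S)\ge\lambda\mu(S)$ for every $S$. These are the multiple-access constraints for rate $\lambda$ per user with random spreading in flat fading. Let $P_*$ be the infimum of $\int q/E\,d\mu$ over the jointly decodable profiles on the same populations.

**Theorem 1.** For all $\alpha,\beta>0$ there are constants $\kappa_1,\kappa_2>0$, depending only on $\alpha$ and $\beta$, such that the following hold for every $L\ge1$.

(a) For every energy distribution with $\mathbb E[1/E]<\infty$,
$$P_*\le P_L\le\Bigl(1+\frac{\kappa_1}L\Bigr)P_*.$$

(b) If all energies are equal, then $P_*$ is the total power of the optimum-filter allocation of [1, Prop. 5], and
$$P_L\ge\Bigl(1+\frac{\kappa_2}L\Bigr)P_*.$$

*Proof.* See Appendix F.

The channels constructed for (a) are translates of one spectrum of width $O(1/L)$. Their centers avoid a guard band of width $O(1/L)$, where decoding starts. The taps of these channels are not independent. In flat fading, the users can produce them by passing their codes through $L$-tap filters of unit energy.

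### B. Rayleigh Fading

Now let the population be Rayleigh. Write $P^{\mathrm{en}}(\alpha)$ for the total equilibrium transmit power under the energy order, and $P^{\mathrm{opt}}(\alpha)$ for the infimum over all orders. Put
$$\Pi(\alpha)=\frac{L(1+\beta)^\alpha}{\ln\alpha}.$$

**Theorem 2.** For every $\beta>0$ there is a constant $\kappa_3$ such that, for every fixed $L\ge2$,
$$\lim_{\alpha\to\infty}\frac{P^{\mathrm{en}}}{\Pi}=G(\beta),\qquad 1\le\liminf_{\alpha\to\infty}\frac{P^{\mathrm{opt}}}{\Pi}\le\limsup_{\alpha\to\infty}\frac{P^{\mathrm{opt}}}{\Pi}\le1+\frac{\kappa_3}{\ln L}.$$
In particular, every limit point of $P^{\mathrm{en}}/P^{\mathrm{opt}}$ as $\alpha\to\infty$ lies between $G/(1+\kappa_3/\ln L)$ and $G$.

*Proof.* See Appendix G.

Channel hardening does not prevent this gain, because powers grow exponentially with the rank. Nearly all the power is spent by a bounded load of users, those decoded first. At high load, the base station can fill these ranks with users who have both a large energy and a sharply peaked spectrum.

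## IX. Numerical Results

The following values are computed from (7). The target $6.48$ is the one used in [1].

| Target SINR $\beta$ | 1 | 6.48 | 10 | 100 |
|---|---|---|---|---|
| $G(\beta)$ | 1.20 | 1.75 | 1.97 | 4.15 |
| Limiting loss of the energy order | 0.8 dB | 2.4 dB | 2.9 dB | 6.2 dB |

As $\beta\to\infty$, we have $D=\frac12\ln^2\beta+O(1)$, and so $G(\beta)\sim e\sqrt\beta/\ln\beta$.

These are limiting values. The order constructed for Theorem 2 selects rare channels and needs very large loads. We make no claim about the gain for Rayleigh fading at the loads simulated in [1].

## X. Conclusion

Under MMSE-SIC, the channel energies alone do not determine the best decoding order for total power. At a fixed load, the most favorable $L$-path channels close the gap between SIC and joint decoding at rate $1/L$, and this rate is optimal for equal energies. For Rayleigh channels, the energy order loses exactly the factor $G(\beta)$ when the load and then $L$ tend to infinity. The best order for Rayleigh fading at a fixed load remains open.

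## Appendix

### A. Proof of Proposition 1

The map $u\mapsto1/I_S(u)$ is nondecreasing. Its values lie in $[m_0,1]$, where $m_0=(1+\sup s\cdot\int_Sq\,d\mu)^{-1}$. Suppose that $vI_S(v)\le1$, as is the case for $v\equiv m_0$. Then the iterates starting from $v$ increase to a solution $u\ge v$.

For any solution, $1-u\le I_S(u)-1$ is integrable. Hence $J_S(u)$ is finite, also on $\mathbb R$.

Let $u$ be a solution and let $\xi$ be bounded. Jensen's inequality gives
$$\ln\frac{1+q\langle s,ue^\xi\rangle}{1+q\langle s,u\rangle}\ge\frac{q\langle s,u\xi\rangle}{1+q\langle s,u\rangle}.$$
The integral of the right side over $S$ is $\int(1-u)\xi\,df$. Also $\psi(ue^\xi)-\psi(u)=u(e^\xi-1)-\xi$. Therefore
$$J_S(ue^\xi)-J_S(u)\ge\int u(e^\xi-1-\xi)\,df.$$
So $u$ minimizes $J_S$, and any two solutions agree almost everywhere. The equation then makes them agree everywhere. This proves (a) and (b), since $I_S$ increases with $S$ and $q$.

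For (c), put $c'=c-(c-1)m\le c$. With powers $cq$,
$$I_S(u_S/c')\le1+c(1/u_S-1)\le c'/u_S,$$
and (b) applies.

For (d), use $u_{S'}$ as a test function in $J_S$, and $u_S$ as a test function in $J_{S'}$.

For (e), apply (d) to the sets $S_j=S\cap\{r<j\alpha/n\}$ and sum over $j$. Both sides of (e) lie between the resulting lower and upper sums. Since $u_{S_j}$ is monotone in $j$, these sums differ by at most
$$\frac{\alpha L\sup q}n\sum_j\|u_{S_j}-u_{S_{j+1}}\|_1\le\frac{\alpha L\sup q}n.$$
Let $n\to\infty$. ∎

### B. Proof of Proposition 2

The best-response map is $T(q)_x=\beta/\langle s_x,u_{\{r<r(x)\}}\rangle$. It is nondecreasing in $q$ and takes values at least $\beta$. For $\bar q=\beta e^{\beta Lr}$, the bound $s\le L$ gives $I_{\{r<t\}}\le e^{\beta Lt}$, so $T(\bar q)\le\bar q$.

The iterates of $T$ starting from the constant $\beta$ thus increase to some $q\le\bar q$. Dominated convergence and uniqueness in Proposition 1(a) give $T(q)=q$.

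Now let $q$ be any equilibrium, and let $p$ be a profile with $T(p)\le p$. Suppose that $c=\sup q/p>1$. Apply Proposition 1(c) to $p$, with $m=\inf u_X$. It gives a constant $c'<c$ such that
$$q=T(q)\le T(cp)\le c'T(p)\le c'p.$$
This contradicts the definition of $c$. Hence $q\le p$, and uniqueness follows.

Finally, by Proposition 1(b), the integrand in Proposition 1(e) is at least $\lambda$ at the equilibrium. It equals $\lambda$ when $S=\{r<t\}$. ∎

### C. Proof of Proposition 3

Give user $k$ the power $q_{x_k}$, and let $\mathbf R(t)=\mathbf I+\sum_{r_j<t}q_{x_j}\mathbf g_j\mathbf g_j^H$. Fix $t>0$ and apply Fact 1 conditionally on the users. Then $\mathbf U=\operatorname{diag}(u^N(n/N))$, where $u^N$ solves the equation of Proposition 1(a) with empirical sums over users and Riemann sums over frequency.

The functions $1/u^N$ are trigonometric polynomials of degree less than $L$, lying between $1$ and a constant. They form a relatively compact family. The empirical law of $(q,s,r)$ converges almost surely, so every limit point solves the non-atomic equation. Thus $u^N\to u_{\{r<t\}}$ uniformly. The same compactness argument shows that $u_{\{r<t\}}$ is continuous in $t$.

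It follows that, almost surely,
$$\frac1N\operatorname{tr}\bigl[\operatorname{diag}(s(n/N))\,\mathbf R(t)^{-1}\bigr]\to\langle s,u_{\{r<t\}}\rangle.$$
The convergence is uniform in $t$ by monotonicity, and uniform in $s\in\mathcal S_L$ by finite dimensionality.

Given the users and the other codes, $\mathbf g_k^H\mathbf R(r_k)^{-1}\mathbf g_k$ is a Gaussian quadratic form whose matrix has norm at most $L$. A fixed deviation from its mean has probability exponentially small in $N$. A union bound and the Borel–Cantelli lemma give $\max_k|\mathrm{SINR}_k-\beta|\to0$.

The matrix with columns $\sqrt{q_{x_j}}\,\mathbf g_j$ is a sum of $L$ terms. Each is the Gaussian code matrix multiplied on both sides by bounded diagonal matrices. Hence, almost surely, $\|\mathbf R(t)\|\le R_0$ for all $t$ and all large $N$, where $R_0$ is a constant.

Multiplying all powers by $c$ changes the SINR of user $k$ to
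$$q_{x_k}\mathbf g_k^H\bigl(\mathbf R(r_k)-(1-1/c)\mathbf I\bigr)^{-1}\mathbf g_k.$$
The SINR is thereby multiplied by at least $(1-(1-1/c)/R_0)^{-1}$ if $c>1$, and by at most this number if $c<1$. So, for fixed $c>1$ and large $N$, all SINRs exceed $\beta$ under $cq$ and are below $\beta$ under $q/c$. Induction on the rank gives $q_{x_k}/c\le q_k^N\le cq_{x_k}$. ∎

### D. Proof of Proposition 4

For a balanced order with powers $q^\circ(r)$, the map $I_{\{r<t\}}$ acts on constants exactly as in flat fading. The first claim follows by uniqueness.

The constant $u=\beta/q^\circ(x)$ solves
$$u+\int_0^x\frac{q^\circ(y)u}{1+q^\circ(y)u}\,dy=1.$$
The left side is continuous and strictly increasing in both $u$ and $x$. Thus $z(x)=\ln(q^\circ(x)/\beta)$ is continuous and strictly increasing, with $z(0)=0$. It is unbounded by (4) and (5).

In terms of the inverse function $x(z)$, equation (6) is linear:
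$$1-e^{-z}=\int_0^zH(z-v)\,dx(v),\qquad H(v)=\frac\beta{\beta+e^v}.$$
We have $\int_0^\infty H=\lambda$ and $\int_0^\infty vH(v)\,dv=D$. Apply Fact 2 with $1-F=H/H(0)$, so that $m_1=\lambda/H(0)$ and $m_2=2D/H(0)$. Convolution with $U$ gives
$$x(z)=\frac1{H(0)}\int_{[0,z]}(1-e^{v-z})\,U(dv)=\frac z\lambda+\frac D{\lambda^2}-\frac1\lambda+o(1).$$
Hence $q^\circ(x)\sim\beta e^{1-D/\lambda}e^{\lambda x}$, which gives both asymptotic formulas with $G$ as in (7).

Finally, the substitution $w=e^y-1$ and integration by parts give $\int_0^\lambda\ln(e^y-1)\,dy=\lambda\ln\beta-D$. So (1) and (7) agree. ∎

### E. Proof of Proposition 5

For a set $S$, put $Y_t=1+\int_{S\cap\{r<t\}}qs\,d\mu$. By Jensen's inequality and (8),
$$q_x\langle s_x,1/Y_{r(x)}\rangle\ge\frac{q_x}{\langle s_x,Y_{r(x)}\rangle}\ge\beta.$$
For each $f$, the function $t\mapsto Y_t(f)$ is Lipschitz. Integrating its logarithmic derivative gives
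$$\ln\Bigl(1+\int_Sq\,d\mu\Bigr)\ge\int\ln Y_\alpha\,df=\int_Sq_x\langle s_x,1/Y_{r(x)}\rangle\,d\mu\ge\beta\mu(S).$$
Therefore, for every order,
$$\int\frac qE\,d\mu=\int_0^\infty\!\!\int_{\{1/E>\tau\}}q\,d\mu\,d\tau\ge\int_0^\infty\bigl(e^{\beta\mu\{1/E>\tau\}}-1\bigr)\,d\tau.$$
Under a balanced energy order, $q=\beta e^{\beta r}$, and each set $\{1/E>\tau\}$ is an initial segment of ranks. Equality then holds. ∎

### F. Proof of Theorem 1

#### 1) Lower bounds

By (4) and (5), every equilibrium is jointly decodable. Hence $P_L\ge P_*$.

Now take $E\equiv1$. Let $q^+$ be the constant power for which $C_0(X)=\lambda\alpha$, and let $u^+<1$ be the corresponding minimizer. Setting $\beta^+=q^+u^+$ recovers the equations of [1, Prop. 5]. Since $u=1$ is not the minimizer, $\lambda<\ln(1+q^+)$, that is, $q^+>\beta$.

At constant power, $C_0(S)$ is a concave function of $\mu(S)$ that vanishes at zero. So the constant profile $q^+$ is jointly decodable.

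Let $q$ be any jointly decodable profile, and put
$$z=\frac{1+qu^+}{1+q^+u^+}=1+\kappa(q-q^+),\qquad\kappa=\frac{u^+}{1+q^+u^+}.$$
Using $u^+$ as a test value in $C_0(X)\ge\lambda\alpha$ gives $\int\ln z\,d\mu\ge0$. Since $\psi(z)\ge\frac12(1-z)_+^2$,
$$\int(q-q^+)\,d\mu\ge\frac1\kappa\int\psi(z)\,d\mu\ge\frac\kappa2\int(q^+-q)_+^2\,d\mu.$$
In particular, $P_*=\alpha q^+$. An equilibrium also satisfies $q\le\beta e^{\beta Lr}$. Therefore
$$P_L-P_*\ge\frac\kappa{2L}\int_0^\alpha(q^+-\beta e^{\beta y})_+^2\,dy.$$
The integral is positive and independent of $L$. This proves (b).

The rest of this appendix proves the upper bound in (a). All constants depend only on $\alpha$ and $\beta$.

#### 2) Preparing the powers

Let $q$ be jointly decodable. Taking $u=1$ in $C_0$ shows that $q\ge\beta$ almost everywhere. The flat-fading equilibrium is at most $\beta e^{\alpha\beta}$, so $P_L\le e^{\alpha\beta}P_*$ for every $L$. It thus suffices to treat large $L$.

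Put $M=\beta e^{1+\alpha\lambda}$. We claim that $\min(q,M)$ is jointly decodable. Given $S$, let $u$ be the minimizer in $C_0(S)$ for the truncated profile.

- If $Mu\ge\beta$, then $C_0(S)\ge C_0(S\cap\{q\le M\})+\lambda\mu(S\cap\{q>M\})\ge\lambda\mu(S)$.
- If $Mu<\beta$, then $C_0(S)\ge\psi(u)\ge-1-\ln u>\lambda\alpha$.

So we may assume that $q\le M$. Round $q$ upward, by a factor at most $1+1/L$, to finitely many values $q_i\le2M$. The users with value $q_i$ form class $i$, of load $\alpha_i>0$.

Put $Q=8\alpha M$, and choose $c_1$ such that $c_1\beta>8M(1+Q+4M)$. Let $W\ge2$ be a constant that will be fixed in step 4, and put $\omega=2W/L$. Take $L$ large enough that $\omega\le1/2$ and $c_1\omega\le1$. Define
$$\rho_i=\frac{\alpha_i}{1-\omega},\qquad p_i=(1+c_1\omega)q_i.$$
Then $p_i\le4M$ and $\sum_i\rho_ip_i\le Q$. For a nonempty set $\mathcal I$ of classes, let
$$\Gamma(\mathcal I)=\min_{u>0}\Bigl[\sum_{i\in\mathcal I}\rho_i\ln(1+p_iu)+\psi(u)\Bigr].$$

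The minimizer satisfies $1\le1/u\le1+\sum_{\mathcal I}\rho_ip_i$. Consequently
$$\psi(u)\le8M\sum_{\mathcal I}\alpha_i,\qquad\ln\frac{1+p_iu}{1+q_iu}\ge\frac{p_i-q_i}{1/u+p_i}>8M\omega.$$
These inequalities and joint decodability give
$$(1-\omega)\Gamma(\mathcal I)>\sum_{\mathcal I}\alpha_i\ln(1+q_iu)+\psi(u)\ge\lambda\sum_{\mathcal I}\alpha_i.$$
There are finitely many sets $\mathcal I$. Hence there is $\beta'>\beta$ such that
$$\Gamma(\mathcal I)\ge\ln(1+\beta')\sum_{\mathcal I}\rho_i\quad\text{for all }\mathcal I. \tag{9}$$

#### 3) An order on the real line

Let $\varphi$ be the probability density proportional to $(\sin(\pi t/2)/t)^4$. It is even and bounded, and has a finite second moment. Its Fourier transform $\int\varphi(t)e^{-2\pi i\xi t}dt$ vanishes for $|\xi|\ge1$.

Consider an auxiliary system on the frequency axis $\mathbb R$. Its users $(i,\theta)$ have measure $\rho_i\,d\theta$, power $p_i$ and spectrum $\varphi_\theta=\varphi(\cdot-\theta)$. A *staircase* is a set
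$$S=\{(i,\theta):i\in\mathcal I,\ W<\theta\le a_i\},$$
where $\mathcal I$ is nonempty and each $a_i>W$.

**Lemma 1.** Every staircase has a class $i\in\mathcal I$ with $p_i\langle\varphi_{a_i},u_S\rangle\ge\beta'$.

*Proof.* Let $S_t$ be obtained by replacing each $a_i$ with $a_i+t$. Put $n_t(f)=\int_W^{W+t}\varphi_\theta(f)\,d\theta$, so that $n_t\le1$ and $\int n_t=t$. Keep only the users with $\theta\le W+t$, and apply Jensen's inequality to each. For every test function $u$,
$$J_{S_t}(u)\ge\int n_t(f)\Bigl[\sum_{\mathcal I}\rho_i\ln(1+p_iu(f))+\psi(u(f))\Bigr]df\ge t\,\Gamma(\mathcal I).$$
Thus $C(S_t)\ge t\,\Gamma(\mathcal I)$.

The set $S_t$ contains the translate of $S$ by $t$, so $u_{S_t}(f+t)\le u_S(f)$. Proposition 1(d) gives, for $\tau>0$,
$$C(S_{t+\tau})-C(S_t)\le\sum_{\mathcal I}\rho_i\int_0^\tau\ln\bigl(1+p_i\langle\varphi_{a_i+y},u_S\rangle\bigr)\,dy.$$
Sum this over $t=0,\tau,\dots,(n-1)\tau$ and divide by $n\tau$. Let $n\to\infty$, and then $\tau\to0$. We obtain
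$$\Gamma(\mathcal I)\le\sum_{\mathcal I}\rho_i\ln\bigl(1+p_i\langle\varphi_{a_i},u_S\rangle\bigr).$$
The lemma now follows from (9). ∎

Choose $\tau>0$ such that $(L-2W)/\tau$ is an integer and $4M\|\varphi_y-\varphi\|_1\le\beta'-\beta$ for $|y|\le\tau$. Start from the staircase that contains every class, with $a_i=L-W$. Take a class given by Lemma 1, remove its block $a_i-\tau<\theta\le a_i$, and repeat until no user remains.

Decode the blocks in their order of removal, and each block by decreasing $\theta$. If user $(i,\theta)$ belongs to the block removed from the staircase $S$, then all its interferers lie in $S$, and
$$p_i\langle\varphi_\theta,u_S\rangle\ge\beta. \tag{10}$$

#### 4) Passing to $L$-path channels

Give each actual user an independent label $\theta$, uniform on $(W,L-W]$. Assign to it the spectrum
$$s(f)=L\,\bar\varphi_\theta(Lf),\qquad\bar\varphi_\theta(f)=\sum_{n\in\mathbb Z}\varphi_\theta(f+nL).$$
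Its Fourier coefficients of index $|n|\ge L$ vanish, so $s\in\mathcal S_L$.

Rescale frequency to $[0,L)$. The fixed-point equation of this population is then that of the auxiliary system, with $\bar\varphi$ in place of $\varphi$. We mark its quantities with a bar and use the order of step 3. The spectra leak across the guard band, and we compensate by raising the powers near that band.

Define
$$d(f)=\operatorname{dist}(f,L\mathbb Z),\qquad\varepsilon(f)=\frac W{(W+d(f))^2}\le\frac12,\qquad\eta=\frac1{4(1+Q)}.$$
User $(i,\theta)$ receives the power $c(\theta)p_i$, where $c(\theta)=1+(1+\eta)\varepsilon(\theta)\le2$.

Put $m=\int(2|t|+t^2)\varphi(t)\,dt$. Since $d$ is 1-Lipschitz, $|\varepsilon(f+t)/\varepsilon(f)-1|\le(1+|t|/W)^2-1$. This bound and Chebyshev's inequality give
$$\int|\varepsilon(f+t)-\varepsilon(f)|\varphi(t)\,dt\le\frac mW\varepsilon(f),\qquad\int_{|t|\ge(W+d(f))/2}\varphi\le\frac{4m}W\varepsilon(f). \tag{11}$$
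Fix $W$ so that $\delta=5m/W\le\eta^2$.

Let $S$ be one of the staircases of step 3, and let $u=u_S$ be its solution on the line. Then $1/(1+Q)\le u\le1$. Put $v=u/(1+\varepsilon)$ on $[0,L)$. We show that $v\le\bar u_S$.

Every user has $d(\theta)\ge W$. Therefore (11) gives
$$\langle\bar\varphi_\theta,v\rangle\ge\int_0^L\frac{\varphi_\theta u}{1+\varepsilon}\,df\ge\frac{\langle\varphi_\theta,u\rangle}{1+\varepsilon(\theta)}-\delta\varepsilon(\theta).$$
Multiplying by $c(\theta)$, we find
$$c(\theta)\langle\bar\varphi_\theta,v\rangle\ge\langle\varphi_\theta,u\rangle+\varepsilon(\theta)\Bigl[\frac\eta{2(1+Q)}-2\delta\Bigr]\ge\langle\varphi_\theta,u\rangle. \tag{12}$$

Next define
$$b(\theta)=\sum_{i:(i,\theta)\in S}\frac{\rho_ip_i}{1+p_i\langle\varphi_\theta,u\rangle}\le Q.$$
The equation on the line reads $1/u(f)=1+\int b(\theta)\varphi_\theta(f)\,d\theta$. By (12), $\bar I_S(v)(f)\le1+\int b(\theta)c(\theta)\bar\varphi_\theta(f)\,d\theta$. Hence
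$$\begin{aligned}\bar I_S(v)(f)-\frac1{v(f)}\le{}&-\varepsilon(f)+\int b(\theta)\bigl[c(\theta)-1-\varepsilon(f)\bigr]\varphi_\theta(f)\,d\theta\\&+2Q\int_W^{L-W}\bigl[\bar\varphi_\theta(f)-\varphi_\theta(f)\bigr]\,d\theta.\end{aligned}$$

The bracket in the first integral equals $\eta\varepsilon(f)+(1+\eta)(\varepsilon(\theta)-\varepsilon(f))$. In the second integral, the arguments $f-\theta+nL$ with $n\ne0$ range over disjoint intervals contained in $\{|t|\ge W+d(f)\}$. So (11) yields
$$\bar I_S(v)(f)-\frac1{v(f)}\le\varepsilon(f)\,(-1+Q\eta+2Q\delta)<0.$$
Proposition 1(b) now gives $v\le\bar u_S$. By (10) and (12), every user has SINR at least $\beta$. By Proposition 2, its equilibrium power is at most $c(\theta)p_i$.

The mean of $c(\theta)-1$ is at most $2/(L-2W)\le4/L$, and $\theta$ is independent of $(q,E)$. The total transmit power is therefore at most
$$\Bigl(1+\frac1L\Bigr)\Bigl(1+\frac{2c_1W}L\Bigr)\Bigl(1+\frac4L\Bigr)\int\frac qE\,d\mu.$$
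The constants do not depend on $q$. Taking the infimum over $q$ proves (a). ∎

### G. Proof of Theorem 2

Limits are taken as $\alpha\to\infty$ with $L$ fixed. The energy has a Gamma law, with $\mathbb E[1/E]<\infty$ and $\ln\Pr(E>y)\sim-Ly$.

#### 1) The lower bound and the energy order

Fix $\delta>0$. The set $S=\{E\le(1+\delta)(\ln\alpha)/L\}$ has load $\alpha-o(1)$. For every order, (4) and (5) give
$$\int_Sq\,d\mu\ge e^{\lambda\mu(S)}-1=(1-o(1))e^{\lambda\alpha}.$$
For the energy order, Proposition 4 gives $\int_Sq\,d\mu\sim Ge^{\lambda\alpha}$. Letting $\delta\to0$ shows that $\liminf P^{\mathrm{opt}}/\Pi\ge1$ and $\liminf P^{\mathrm{en}}/\Pi\ge G$.

Now consider any order that agrees with the energy order below the rank $\alpha-(2/\lambda)\ln\alpha$. The users below this rank have received power $O(e^{\lambda\alpha}/\alpha^2)$. Their total transmit power is $O(e^{\lambda\alpha}/\alpha)=o(\Pi)$. All other users have $E\ge(1-o(1))(\ln\alpha)/L$. Hence
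$$\frac1\Pi\int\frac qE\,d\mu\le(1+o(1))\,e^{-\lambda\alpha}\int q\,d\mu+o(1). \tag{13}$$
In particular, $P^{\mathrm{en}}/\Pi\to G$.

It remains to construct an order of this kind with $\limsup e^{-\lambda\alpha}\int q\,d\mu\le1+O(1/\ln L)$. We may assume that $L$ is large, since the other values are covered by the energy order after enlarging $\kappa_3$. From here on, implied constants depend only on $\beta$.

#### 2) Peaked users

Define the *phase* $\theta\in[0,1)$ of a user by requiring that $\int s(f)e^{2\pi if}df$ be a positive multiple of $e^{2\pi i\theta}$. It is defined almost surely. By rotation invariance, it is uniform and independent of the centered spectrum $\tilde s=s(\cdot+\theta)$. Both are independent of $E$.

Let $s^*$ be the spectrum of $L$ equal taps. It satisfies $\int s^*(f)e^{2\pi if}df=1-1/L$. Call a user *peaked* if $\|\tilde s-s^*\|_1<1/L$. This event is rotation invariant. It contains a neighborhood of the equal-tap channel, so its probability $\pi_L$ is positive.

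For a peaked user, $\int\tilde s(y)(1-\cos2\pi y)\,dy\le2/L$. On $[-\frac12,\frac12]$ we have $1-\cos2\pi y\ge8y^2$. The Cauchy–Schwarz inequality then gives $\int|y|\,\tilde s(y)\,dy\le1/(2\sqrt L)$.

For an arc $V$, the indicators $1_V(\theta+y)$ and $1_V(\theta)$ differ with probability at most $2|y|$. Therefore
$$\mathbb E\bigl[\,|\langle s,1_V\rangle-1_V(\theta)|\ \big|\ \text{peaked}\bigr]\le L^{-1/2}. \tag{14}$$

#### 3) The order

Put
$$A=\frac{\ln L}{4(\lambda+\beta)}\ge2,\qquad B=\frac{\ln L}{2\lambda},\qquad\omega=\frac{e^{-\beta A}}A,\qquad\alpha_0=\alpha-A.$$
Take the strongest users, of total load $(A+B)/\pi_L$. The peaked users among them have load $A+B$. Split these at random into a *top group* of load $A$ and a *buffer* of load $B$. Assign the ranks as follows.

- The ranks in $[0,\alpha_0-B)$ go to all other users, by increasing energy.
- The ranks in $[\alpha_0-B,\alpha_0)$ go to the buffer, in random order.
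- A top user with phase $\theta<1-\omega$ gets the rank $\alpha_0+A\theta$.
- The remaining top users get the ranks in $[\alpha-A\omega,\alpha]$, in random order.

This changes the energy order only on a bounded load of the strongest users, so (13) applies.

Let $S_0=\{r<\alpha_0\}$. At every rank in $S_0$, the law of the spectrum is rotation invariant. Its equilibrium powers are therefore $q^\circ(r)$. Moreover, $C(S_0)=\lambda\alpha_0$, and $u_{S_0}$ is the constant $u_0=\beta/q^\circ(\alpha_0)$.

#### 4) The users ordered by phase

Give every top user the trial power
$$p=\frac{e^{\lambda\alpha+1/A}}{A-1}.$$
For $0\le t\le1$, let $S_t$ consist of $S_0$ and the top users with $\theta<t$. Put $\Phi(t)=C(S_t)$. Proposition 1(e), applied with the whole top group ordered by phase, gives
$$\Phi(t)=\lambda\alpha_0+A\int_0^tg(\theta)\,d\theta,\qquad g(\theta)=\mathbb E\bigl[\ln(1+p\langle s,u_{S_\theta}\rangle)\mid\theta,\ \text{peaked}\bigr].$$
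For $\theta'>\theta$, the system $S_{\theta'}$ contains a copy of $S_\theta$ rotated by $\theta'-\theta$. Thus $g$ is nonincreasing, by Proposition 1(b).

The system $S_1$ is rotation invariant, so its solution is a constant $u_1\le u_0$. The function $A\ln(1+y)-\ln y$ is minimized at $y=1/(A-1)$, where it is at least $1+\ln(A-1)$. Hence
$$\Phi(1)\ge A\ln(1+pu_1)-1-\ln u_1\ge\ln\bigl(p(A-1)\bigr)=\lambda\alpha+\frac1A. \tag{15}$$

Let $v$ equal $u_1$ on the arc $V=[0,1-\omega)$ and $u_0$ elsewhere. In $J_{S_{1-\omega}}(v)$, replace each $\langle s,v\rangle$ by $v(\theta)$. The phase is uniform at each rank in $S_0$, so the result is exactly $(1-\omega)\Phi(1)+\omega\Phi(0)$.

For a user of power $q$, this replacement changes its term by at most $qu_0|\langle s,1_V\rangle-1_V(\theta)|$. Apply (14) to the buffer and the top group, and bound the absolute value by $1$ for the other users. This gives
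$$\Phi(1-\omega)\le(1-\omega)\Phi(1)+\omega\Phi(0)+\Delta, \tag{16}$$
where
$$\Delta=u_0\Bigl[\int_0^{\alpha_0-B}q^\circ+L^{-1/2}\Bigl(\int_0^{\alpha_0}q^\circ+Ap\Bigr)\Bigr].$$
By Proposition 4,
$$\lim_{\alpha\to\infty}\Delta=O\bigl(e^{-\lambda B}+L^{-1/2}e^{\lambda A}\bigr)=O\bigl(L^{-1/4}e^{-\beta A}\bigr).$$
So $\Delta\le\omega/(3A)$ when $L$, and then $\alpha$, are large.

From (15), (16) and the monotonicity of $g$, we obtain for $\theta\le1-\omega$
$$g(\theta)\ge\frac{\Phi(1)-\Phi(1-\omega)}{A\omega}\ge\lambda+\frac1{A^2}-\frac\Delta{A\omega}.$$
This bounds an average over spectra. Two peaked spectra with the same phase differ by at most $2/L$ in the norm $\|\cdot\|_1$, and $u_{S_\theta}\le u_0$. Each individual value of $\ln(1+\mathrm{SINR})$ is thus within $2pu_0/L\le2\Delta/A$ of $g(\theta)$. Since $3\Delta/\omega\le1/A$, every top user with $\theta<1-\omega$ has SINR at least $\beta$.

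#### 5) The users decoded first

Put $I_0=1+\int_0^{\alpha_0}q^\circ+Ap$. Both $S_0$ and the whole top group have a flat mean received spectrum. So the noise and the users of rank below $\alpha-A\omega$ contribute at most $I_0$ to the interference at any frequency.

The remaining users are peaked users conditioned on an event of probability $\omega$. At each of their ranks, the mean spectrum is therefore at most $1/\omega$. Change the trial power at rank $\alpha-A\omega+y$ to $\beta I_0e^{\beta y/\omega}$. This has no effect on lower ranks. The interference at this rank is at most
$$I_0+\frac1\omega\int_0^y\beta I_0e^{\beta y'/\omega}\,dy'=I_0e^{\beta y/\omega},$$
so these users also have SINR at least $\beta$. Their total received power is $\omega I_0(e^{\beta A}-1)\le I_0/A$.

By Proposition 2, the equilibrium lies below the trial profile. Hence
$$\limsup_{\alpha\to\infty}e^{-\lambda\alpha}\int q\,d\mu\le\Bigl(1+\frac1A\Bigr)\Bigl(Ge^{-\lambda A}+\frac{Ae^{1/A}}{A-1}\Bigr)=1+O\Bigl(\frac1{\ln L}\Bigr).$$
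Together with (13), this proves the theorem. ∎
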